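# Loss Minimization Beyond Radial Networks: One-Loop Hardness and a Voltage Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—With a uniform $r/x$ ratio and no upper bounds on voltages, loss minimization on a radial network has an exact second-order cone relaxation. We prove that one loop makes the problem NP-hard, even with fixed nonnegative loads, if the voltage lower bounds may be small enough. For $r/x\le 0.3$ and fixed loads with $0\le q\le (x/r)p$, the threshold is exactly the nose voltage of a single line. Below it the problem is NP-hard. Above it a strengthened semidefinite relaxation is exact on every graph. With adjustable loads and arbitrarily many loops, hardness persists for every voltage limit below the substation voltage, provided $r/x$ is small enough.

## I. INTRODUCTION

On a radial network the phase angles can be eliminated from the power flow equations [2], and the remaining equations have a natural second-order cone (SOC) relaxation [3], [4]. Gan, Li, Topcu and Low [1] prove that this relaxation is exact for loss minimization when voltages are bounded only from below and one of four conditions holds. The conditions involve the directions of the flows and the $r/x$ ratios of the lines. All four hold if the ratio is uniform and every bus other than the substation only consumes power. We ask whether radiality is still needed in this most favorable case.

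Later work has improved the conditions while keeping the tree [5], [6]. For a uniform ratio, a solvable radial network has a solution whose voltage magnitudes dominate those of all others, and convex programming finds it [7]. The set of solvable loads is then convex [7], [8]. The meshed case is left open in [7]. On meshed networks, the semidefinite relaxation [9] is exact under a condition on its dual solution [10], and phase shifters can restore exactness of the SOC relaxation [4]. A solution can also be computed when the loads satisfy a norm bound [11], or within a precomputed domain that limits the angle differences [12]. On the negative side, feasibility is NP-hard on trees [13] and strongly NP-hard on general graphs [14]. Both proofs fix the voltage magnitudes and limit the angles, so neither applies to the problem of [1].

In this paper the ratio is uniform, the substation is the only source, and voltages are bounded only from below. The loads satisfy $0\le q\le (x/r)p$. We prove the following.

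1. For every ratio, one loop makes the problem with fixed loads NP-hard if the voltage bounds may be small enough. With many loops it is strongly NP-hard.
2. If the loads are fixed and the bounds stay above the nose voltage of a single line, a strengthened semidefinite relaxation is exact on every graph. No limit on load size or phase angles is needed.
3. For $r/x\le0.3$, the ranges in the first two results meet.
4. If loads are adjustable and loops are unrestricted, the problem is strongly NP-hard for every voltage limit below the substation voltage, once $r/x$ is small enough.

Encoding a subset sum on the leaves of a star is taken from [13]. What is new in the reduction is a loaded feeder that rotates the phase by more than $90^\circ$. Closing a loop through it turns a voltage lower bound into an upper bound. The positive result rests on a Hardy-type inequality, proved by the classical ground-state method. We then follow the sum-of-squares strategy of turning a uniqueness proof into a relaxation [15], using a localizing constraint as in [16].

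Section II formulates the problem, Section III gives the results, and Section IV evaluates the thresholds numerically.

## II. PROBLEM FORMULATION

### A. Power flow model

Let $(N,E)$ be a connected graph with $N=\{0,\dots,n\}$. Bus $0$ is the substation and has voltage $V_0=1$. Line $(i,j)$ has impedance $z_{ij}=(\eta+\mathbf i)x_{ij}$ with $x_{ij}>0$, so $\eta>0$ is the common $r/x$ ratio.

TABLE I: Notations.

| Symbol | Meaning |
|---|---|
| $V_i,\ v_i$ | complex voltage at bus $i$ and its squared magnitude |
| $s_i=p_i+\mathbf iq_i$ | load at bus $i$ |
| $b_{ij}=1/x_{ij}$ | weight of line $(i,j)$ |
| $\alpha\in(0,\pi/2)$ | impedance angle, with $\cot\alpha=\eta$ |
| $w_i=(\eta+\mathbf i)s_i^*$ | rotated load |
| $a^*,\ a^H$ | conjugate and conjugate transpose |

For a scalar- or vector-valued function $f$ on $N$, define

$$J_i(f):=\sum_{j\sim i}b_{ij}(f_j-f_i),\qquad D(f):=\sum_{(i,j)\in E}b_{ij}\|f_i-f_j\|^2 .$$

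On a meshed network the angles must be kept. Eliminating the branch variables from the complex branch flow model gives

$$V_i^*J_i(V)=w_i,\qquad i=1,\dots,n. \tag{1}$$

The real power loss is $\eta D(V)/(1+\eta^2)$. Summation by parts gives

$$D(f)=-\sum_{i\ge1}f_i^HJ_i(f)\qquad\text{if } f_0=0. \tag{2}$$

Equation (1) implies $J_i(v)=2\operatorname{Re}w_i+\sum_{j\sim i}b_{ij}|V_j-V_i|^2$. This is nonnegative for nonnegative loads, since $\operatorname{Re}w_i=\eta p_i+q_i$. By the maximum principle, every solution then has $v_i\le1$.

### B. Loss minimization

As in [1], the loads lie in boxes and the voltages have lower bounds:

$$\underline p_i\le p_i\le\overline p_i,\quad \underline q_i\le q_i\le\overline q_i,\quad v_i\ge\underline v_i,\qquad i=1,\dots,n. \tag{3}$$

**LMP:** minimize $D(V)$ over $(V,p,q)$ subject to (1) and (3).

We write LMP$(p,q)$ when the loads are fixed. All data are rational. The ratio $\eta$ and a number $\gamma\in(0,1)$ are fixed rational constants, and we always assume

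$$\underline v_i\ge\gamma,\qquad i=1,\dots,n.$$

Unless stated otherwise, every allowed load satisfies

$$0\le\eta q_i\le p_i. \tag{4}$$

For $\eta\le0.3$ this admits every lagging power factor above $0.29$. Condition (4) says that $w_i$ lies in the cone

$$\mathcal C:=\{w:\operatorname{Im}w\ge0,\ \operatorname{Re}w\ge\eta\operatorname{Im}w\},$$

whose nonzero elements have argument in $[0,\alpha]$.

### C. Approximate feasibility

Solutions may be irrational, so we allow a tolerance. Call $V$ *$\varepsilon$-feasible* if $V_0=1$ and, for some allowed loads,

$$|V_i^*J_i(V)-w_i|\le\varepsilon,\qquad \underline v_i-\varepsilon\le v_i\le1,\qquad i=1,\dots,n.$$

Every feasible point is $\varepsilon$-feasible. In the *gap problem* we are given an instance and a number $\varepsilon\in(0,1)$ in binary. We must distinguish feasible instances from instances with no $\varepsilon$-feasible point. If the gap problem is NP-hard, so is exact feasibility.

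## III. HARDNESS AND EXACT RELAXATION

Define

$$\gamma_{\rm nose}:=\frac1{2(1+\cos\alpha)}=\frac{|z|}{2(|z|+r)}.$$

This is the squared voltage at which a single line delivers its maximum power to a load of unity power factor.

**Theorem 1:** *Let $\gamma<\min\{\gamma_{\rm nose},e^{-\pi\eta}\}$. Under (4), the gap problem for LMP$(p,q)$ is NP-hard in each of the following cases:*

1. *the network has exactly one cycle;*
2. *the network is arbitrary, but $\varepsilon$ and all numerical data come from a finite set that depends only on $\eta$ and $\gamma$.*

For the converse, replace each $V_i$ by a vector $X_i\in\mathbb C^{n+1}$, and fix a parameter $\rho\in(0,1)$.

**SLMP$(p,q)$:** minimize $D(X)$ subject to $\|X_0\|^2=1$ and, for $i=1,\dots,n$,

$$X_i^HJ_i(X)=w_i,\qquad \underline v_i\le\|X_i\|^2\le1,\qquad \|J_i(X)\|^2=0\ \text{ if }w_i=0, \tag{5}$$

and, for all $c=(c_0,\dots,c_n)\in\mathbb C^{n+1}$,

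$$\sum_{i\ge1:\,w_i\ne0}\frac{\|c_0^*w_iX_0-c_i^*J_i(X)\|^2}{|w_i|}\le\rho\, D\big((c_0X_i-c_iX_0)_{i\in N}\big). \tag{6}$$

The objective and (5) are linear in the Gram matrix $W_{ij}=X_i^HX_j$. Both sides of (6) are Hermitian forms in $c$ with coefficients linear in $W$. Writing the right side minus the left as $c^HM(W)c$, we see that (6) is one linear matrix inequality $M(W)\succeq0$ of order $n+1$. So SLMP$(p,q)$ is a semidefinite program in $W$.

**Theorem 2:** *Suppose that either*

1. *the loads satisfy (4) and $\gamma>\gamma_{\rm nose}$; or*
2. *the loads satisfy $p_i,q_i\ge0$ and $\gamma\ge1/2$.*

*There is a rational $\rho<1$, depending only on $\eta$ and $\gamma$, such that on every connected graph the feasible matrices of SLMP$(p,q)$ are exactly the matrices $(V_i^*V_j)$ with $V$ feasible for LMP$(p,q)$. There is at most one such $V$.*

*Moreover, in time polynomial in the input size and $\log(1/\varepsilon)$, one can either correctly report infeasibility or compute an $\varepsilon$-feasible point. If the instance is feasible, that point is within $\varepsilon$ of the solution at every bus.*

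**Corollary 1:**

1. *Let $\eta\le0.3$. Under (4), the gap problem for LMP$(p,q)$ is solvable in polynomial time on all graphs if $\gamma>\gamma_{\rm nose}$. It is NP-hard on graphs with one cycle if $\gamma<\gamma_{\rm nose}$.*
2. *Assume $\mathrm P\ne\mathrm{NP}$. For fixed loads $p_i,q_i\ge0$, the gap problem is solvable in polynomial time for every fixed $\eta$ if and only if $\gamma\ge1/2$.*

*Proof:* The function $\log(2+2\cos\alpha)-\pi\eta$ has derivative at most $1-\pi$ in $\eta$, and exceeds $0.003$ at $\eta=0.3$. Hence $\gamma_{\rm nose}<e^{-\pi\eta}$ for $\eta\le0.3$. Also $\gamma_{\rm nose}\to1/2$ as $\eta\to0$. Now apply Theorems 1 and 2. $\square$

In [1], exactness for each fixed load gives an exact convex relaxation of LMP, because the SOC relaxation is jointly convex in the loads. Constraint (6) is only asserted to be convex for fixed loads. The next theorem shows that the passage to adjustable loads fails on meshed networks.

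**Theorem 3:** *Let $\gamma<e^{-\eta(3\pi-2\alpha)}$. Under (4), the gap problem for LMP on general graphs is NP-hard, even if $\varepsilon$ and all numerical data come from a finite set that depends only on $\eta$ and $\gamma$. In particular, this holds for any given $\gamma<1$ once $\eta$ is small enough.*

We prove Theorem 1(1) and Theorem 2 here. The supporting estimates and the reductions with many loops are in the appendix. Constants in $O(\cdot)$ never depend on the instance of the problem being reduced.

### A. Two components

A line of weight $b$ that feeds a leaf at voltage $Uu$ from a bus at voltage $U$ delivers the rotated load $b|U|^2u^*(1-u)$. For real $\sigma$ and $y$,

$$u=\tfrac12+\sigma-\mathbf iy\quad\Longrightarrow\quad u^*(1-u)=\tfrac14-\sigma^2-y^2+\mathbf iy. \tag{7}$$

**Lemma 1:** *If $\gamma<\gamma_{\rm nose}$, there are rational $d,y>0$ such that*

$$u_\pm:=\tfrac12\pm d-\mathbf iy,\qquad w_{\rm sw}:=\tfrac14-d^2-y^2+\mathbf iy$$

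*satisfy $\gamma<|u_-|^2<|u_+|^2<1$ and $w_{\rm sw}\in\operatorname{int}\mathcal C$. If $|u^*(1-u)-w_{\rm sw}|\le\delta\le1$, then $u$ is within $O(\delta)$ of $u_+$ or $u_-$.*

*Proof:* At $y=\frac12\tan(\alpha/2)$ we have $\frac14-y^2=\eta y$ and $\frac14+y^2=\gamma_{\rm nose}$. Take $y$ slightly smaller, and then take $d$ small. The last claim follows by comparing imaginary and then real parts in (7), since $d>0$. $\square$

The second component is a feeder that rotates the phase through a prescribed angle and responds only slightly to small additional currents.

**Lemma 2:** *Let $\theta,\mu>0$ satisfy $\gamma<\mu^2<e^{-2\eta\theta}$. There is a path $0,1,\dots,K$ with rational data, loads $w_k\in\operatorname{int}\mathcal C$, and a solution $\hat V$ of (1) with entries in $\mathbb Q(\mathbf i)$, such that:*

1. *the end voltage $A:=\hat V_K$ is as close to $\mu e^{-\mathbf i\theta}$ as desired, and $\gamma<|\hat V_k|^2<1$ for $k\ge1$;*
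2. *the map $F_k(V):=J_k(V)-w_k/V_k^*$, $k=1,\dots,K$, satisfies*
$$\|V-V'\|=O(\|F(V)-F(V')\|) \tag{8}$$
*whenever $V_0=V_0'=1$ and $|V_k|^2,|V_k'|^2>|\hat V_k|^2/2$ for all $k$.*

The proof is in the appendix. On this feeder we always use the bounds $\underline v_k=\max\{\gamma,\frac23|\hat V_k|^2\}$. Then $\hat V$ meets them strictly, and (8) applies to $\varepsilon$-feasible points for small $\varepsilon$.

### B. One loop

*Proof of Theorem 1(1):* We reduce from PARTITION, which is NP-complete [17]. Given positive integers $a_1,\dots,a_m$ with sum $a$, it asks for signs $\sigma_j=\pm1$ with $\sum_j\sigma_ja_j=0$.

*Construction.* Take $u_\pm$ and $w_{\rm sw}$ from Lemma 1. Since $\gamma<e^{-\pi\eta}$, Lemma 2 applies with $\theta$ slightly above $\pi/2$. It gives a feeder with $\operatorname{Re}A<0$.

Let $U=1-\beta(2\eta+\mathbf i)$, with a rational $\beta>0$ so small that

$$U^*(1-U)\in\operatorname{int}\mathcal C,\qquad |Uu_-|^2>\gamma,\qquad |U|<1,\qquad \operatorname{Re}U>\tfrac12 .$$

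Choose a rational $t\in(0,1)$ so small that

$$(1-t)\operatorname{Re}A+t<0,\qquad |B|^2>\gamma,\qquad\text{where } B:=(1-t)A+tU.$$

A small rational constant $\tau>0$ will be fixed below. Add to the feeder a hub $\mathrm h$, a sensor bus $\mathrm s$, and $m$ leaves.

- Join $\mathrm h$ to the substation with weight $1$, and set $\underline v_{\rm h}=|U|^2$.
- Join $\mathrm s$ to bus $K$ with weight $\tau/t$ and to $\mathrm h$ with weight $\tau/(1-t)$. Give it no load, and set $\underline v_{\rm s}=|B|^2$.
- Join leaf $j$ to $\mathrm h$ with weight $b_j=\tau a_j/a$. Give it the load $w_j=b_j|U|^2w_{\rm sw}$ and the bound $\gamma$.
- Add $\tau A^*(U-A)$ to the load of bus $K$, and give the hub the load
$$w_{\rm h}=U^*(1-U)+\tau U^*(A-U)-\tau|U|^2(\tfrac12+\mathbf iy).$$

For small $\tau$ all loads lie in $\mathcal C$. All bounds are at least $\gamma$. The only cycle is $0,1,\dots,K,\mathrm s,\mathrm h,0$.

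*A partition gives a feasible point.* For signs $\sigma$, let $V^\sigma$ equal $\hat V$ on the feeder, $B$ at $\mathrm s$, $U$ at $\mathrm h$, and $Uu_{\sigma_j}$ at leaf $j$. It meets every voltage bound and satisfies (1) at every bus except possibly the hub. There the mismatch is

$$\tau|U|^2\,\frac da\sum_j\sigma_ja_j , \tag{9}$$

which vanishes for a partition.

*An $\varepsilon$-feasible point gives a partition.* Let $V$ be $\varepsilon$-feasible with $\varepsilon\le\tau^2$. Put

$$\Delta:=V_{\rm h}-U,\qquad R:=\tau|\Delta|+m\varepsilon/\tau.$$

Until $\tau$ is fixed, it is assumed small and the implied constants do not depend on it. All voltage magnitudes lie in $[\sqrt{\gamma/2},1]$.

The equation at the sensor gives

$$V_{\rm s}=(1-t)V_K+tV_{\rm h}+O(\varepsilon/\tau). \tag{10}$$

Let $F$ be the map of the unmodified feeder. Then $F_k(V)=O(\varepsilon)$ for $k<K$, and

$$F_K(V)=\tau\left[\frac{A^*(U-A)}{V_K^*}-(V_{\rm h}-V_K)\right]+O(\varepsilon)=O\big(\tau|\Delta|+\tau|V_K-A|+\varepsilon\big).$$

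Apply (8) with $V'=\hat V$ and absorb the term $\tau|V_K-A|$. This gives

$$|V_k-\hat V_k|=O(R),\qquad k=1,\dots,K. \tag{11}$$

Next add the imaginary parts of the equations at the hub and at all leaves. The terms from the leaf lines cancel, and so do the load terms containing $y$. By (10),

$$\operatorname{Im}\big[V_{\rm h}^*(1+\tau V_K)\big]=\operatorname{Im}\big[U^*(1+\tau A)\big]+O(m\varepsilon).$$

Together with (11), this shows $\operatorname{Im}\Delta=O(R)$.

The lines at the hub other than $(0,\mathrm h)$ have total weight $O(\tau)$. Hence $V_{\rm h}^*(1-V_{\rm h})=U^*(1-U)+O(\tau)$. This has positive real part, so $\operatorname{Re}V_{\rm h}>0$. The voltage bound at the hub gives

$$-\varepsilon\le|V_{\rm h}|^2-|U|^2=\operatorname{Re}\Delta\cdot\operatorname{Re}(V_{\rm h}+U)+O(R).$$

Since $\operatorname{Re}(V_{\rm h}+U)>\frac12$, we get $\operatorname{Re}\Delta\ge-O(R)$.

By (10) and (11), $V_{\rm s}-B=t\Delta+O(R)$. The voltage bound at the sensor therefore gives

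$$-\varepsilon\le|V_{\rm s}|^2-|B|^2=t\operatorname{Re}\Delta\cdot\operatorname{Re}(V_{\rm s}+B)+O(R).$$

Also $F(V)=O(\tau)$, so $V_K=A+O(\tau)$ by (8). Consequently

$$\operatorname{Re}(V_{\rm s}+B)\le2\big[(1-t)\operatorname{Re}A+t\big]+O(\tau),$$

which is below a negative constant. Hence $\operatorname{Re}\Delta\le O(R)$: the lower bound at the sensor acts as an upper bound at the hub.

We have shown that $|\Delta|\le C(\tau|\Delta|+m\varepsilon/\tau)$, with $C$ independent of $\tau$. Fix $\tau\le1/(2C)$, small enough for all the steps above. From now on constants may depend on $\tau$, so $\Delta=O(m\varepsilon)$.

We have $b_j\ge\tau/a$ and $m\le a$. The equation at leaf $j$ thus shows that $u=V_j/V_{\rm h}$ satisfies $u^*(1-u)=w_{\rm sw}+O(a\varepsilon)$. Take $\varepsilon=c/a^2$ for a small constant $c$. By Lemma 1, (10) and (11), there are signs $\sigma$ such that $V$ is within $O(a\varepsilon)$ of $V^\sigma$ at every bus.

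The total weight at the hub is $O(1)$, so (9) is $O(a\varepsilon)$. Thus $\sum_j\sigma_ja_j=O(a^2\varepsilon)=O(c)$. This integer is zero when $c$ is small enough. The construction takes polynomial time. $\square$

Opening any line of the loop gives a radial network that satisfies all four conditions of [1].

The construction also shows that the dominating solution of [7] can be lost with one loop. For $a_1=a_2=1$, the argument with $\varepsilon=0$ leaves exactly two feasible points, $V^{(+,-)}$ and $V^{(-,+)}$. Neither dominates the other in magnitude, and any solution dominating both would itself be feasible.

### C. Exactness above the threshold

*Proof of Theorem 2:* We first find $\rho<1$ such that every feasible $V$ satisfies

$$\sum_{i\ge1}\frac{|w_i|}{v_i}|f_i|^2\le\rho D(f)\qquad\text{for all complex } f \text{ with } f_0=0. \tag{12}$$

By Lemma 3 in the appendix, (12) holds with $\rho=1/\lambda$ if there are real $g,\kappa$ with

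$$g\ge\kappa^2,\qquad \frac{g^2+\kappa^2}{(1+g)^2}<\gamma,\qquad g\operatorname{Re}w_i+\kappa\operatorname{Im}w_i\ge\lambda|w_i|. \tag{13}$$

In case 1, take $(g,\kappa)=\lambda(1,\tan(\alpha/2))$. The third condition holds because $|\arg w_i-\alpha/2|\le\alpha/2$. At $\lambda=1$ the first condition is strict, and the fraction equals $\gamma_{\rm nose}<\gamma$.

In case 2, put $\phi=\alpha-\pi/4$ and take $(g,\kappa)=\sqrt2\lambda(\cos\phi,\sin\phi)$. The third condition holds because $|\arg w_i-\phi|\le\pi/4$. At $\lambda=1$ we have $g>1>\kappa^2$, and the fraction equals $2/(1+g)^2<1/2$.

In both cases (13) therefore holds for some rational $\lambda>1$.

Let $V$ be feasible and put $f_i=c_0V_i-c_i$. Since $J_i(V)=w_i/V_i^*$, inequality (12) is exactly (6) for $X_i=V_iX_0$. Constraints (5) hold as well. So $(V_i^*V_j)$ is feasible for SLMP$(p,q)$. Conversely, Lemma 4 in the appendix, with $\delta=0$, shows that every feasible matrix has this form.

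For the algorithm, consider the convex body

$$\mathcal K=\{W\succeq0:\ W_{00}=1,\ W_{ii}\le1\}.$$

It has explicit inner and outer balls in the affine space $W_{00}=1$. For $W\in\mathcal K$, let $\operatorname{viol}(W)$ be the least $\delta\ge0$ such that each constraint in (5) is violated by at most $\delta$ and $M(W)\succeq-\delta I$. This function is convex and can be evaluated to any precision in polynomial time.

The ellipsoid method minimizes such a function over such a body, to additive error $\delta/3$, in time polynomial in the input size and $\log(1/\delta)$ [18, Sec. 4.3]. So we either learn that the minimum is positive, in which case the instance is infeasible, or find $W$ with $\operatorname{viol}(W)\le\delta$. Choose $\delta$ so that $\varepsilon_\delta\le\varepsilon^2/4$ in Lemma 4. Then $V_i=W_{0i}$ is $\varepsilon$-feasible.

Finally, suppose $V'$ is feasible, and let $\tilde W$ be the average of $W$ and the Gram matrix of $V'$. Its violation is at most $\delta$, so Lemma 4 gives

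$$\tfrac14|V_i-V_i'|^2\le\tilde W_{ii}-|\tilde W_{0i}|^2\le\varepsilon_\delta .$$

This proves the accuracy claim. With $\delta=0$ it proves uniqueness. $\square$

## IV. CASE STUDY

Table II lists the thresholds as per-unit voltage magnitudes $\sqrt\gamma$, for loads satisfying (4). The last column takes the better of Theorems 1 and 3.

TABLE II: Thresholds, rounded to three decimals.

| $r/x$ | Fixed loads: polynomial above | Fixed loads, one loop: NP-hard below | Adjustable loads: NP-hard below |
|---|---|---|---|
| 0.02 | 0.700 | 0.700 | 0.939 |
| 0.1 | 0.674 | 0.674 | 0.723 |
| 0.3 | 0.623 | 0.623 | 0.623 |
| 1 | 0.541 | 0.208 | 0.208 |

For example, let $\eta=0.1$ and $\gamma=0.42$. Lemma 1 holds with $d=0.02$ and $y=0.45$. The two states have squared magnitudes $0.4329$ and $0.4729$, on either side of $\gamma_{\rm nose}\approx0.4548$. Raising the bounds above $\gamma_{\rm nose}$ removes the lower state. Theorem 2 says that no other arrangement of such lines and fixed loads can then restore a choice.

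The hard instances do not resemble operating circuits. They accumulate phase shifts above $90^\circ$, and their reactances span many orders of magnitude. They show what cannot be deduced from hypotheses on ratios, load signs and voltage bounds alone. Theorem 2, on the other hand, covers every lower limit of at least $1/\sqrt2$ per unit, and hence all customary ones.

## V. CONCLUSION

We examined whether radiality can be dropped from [1] when the $r/x$ ratio is uniform and all loads consume. With low enough voltage bounds, one loop already gives NP-hardness. For fixed loads satisfying (4) and $r/x\le0.3$, the single-line nose voltage separates this hard range from a range where a convex relaxation is exact on all graphs. For adjustable loads, no voltage limit below the substation voltage gives tractability for all ratios, unless $\mathrm P=\mathrm{NP}$. We have not settled the case $\gamma=\gamma_{\rm nose}$, or the range between the two thresholds at larger ratios.

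## APPENDIX

### A. The rotating feeder

*Proof of Lemma 2:* Give line $(k-1,k)$ the weight $b_k=4^{-k}$. Put $\hat V_k=\omega^k$ with $\omega=\mu^{1/K}e^{-\mathbf i\theta/K}$, and define the loads by (1):

$$w_k=b_k|\hat V_k|^2(\omega^{-1}-1)(1-\omega/4)\quad(k<K),\qquad w_K=b_K|\hat V_K|^2(\omega^{-1}-1).$$

As $K\to\infty$, we have $\omega\to1$ and $K(\omega^{-1}-1)\to\log(1/\mu)+\mathbf i\theta$. This limit lies in $\operatorname{int}\mathcal C$ because $\log(1/\mu)>\eta\theta$.

Fix $K$ so large that $w_k\in\operatorname{int}\mathcal C$ and $|w_k|<b_k|\hat V_k|^2/16$ for all $k$. These conditions and claim 1 are open in $\omega$, so we may move $\omega$ to a nearby point of $\mathbb Q(\mathbf i)$.

For claim 2, let $f=V-V'$. We have

$$2^{-k}f_k=\tfrac12\cdot2^{-(k-1)}f_{k-1}+2^{-k}(f_k-f_{k-1}).$$

The triangle inequality in $\ell^2$ gives $\sum_kb_k|f_k|^2\le4D(f)$. By (2),

$$\operatorname{Re}\sum_kf_k^*\big(F_k(V')-F_k(V)\big)\ge D(f)-\sum_k\frac{|w_k||f_k|^2}{|V_k||V_k'|}\ge D(f)-\frac18\sum_kb_k|f_k|^2\ge\frac12D(f).$$

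Since $D(f)\ge4^{-K-1}\|f\|^2$, the Cauchy–Schwarz inequality gives (8). $\square$

### B. Two inequalities

**Lemma 3:** *Let $g,\kappa$ be real with $g\ge\kappa^2$. Suppose $V$ solves (1), with $\operatorname{Re}w_i\ge0$ and $v_i>(g^2+\kappa^2)/(1+g)^2$ for all $i\ge1$. Then every complex $f$ with $f_0=0$ satisfies*

$$\sum_{i\ge1}\frac{g\operatorname{Re}w_i+\kappa\operatorname{Im}w_i}{v_i}|f_i|^2\le D(f).$$

*Proof:* Replacing $f$ by $|f|$ does not increase $D(f)$, so assume $f\ge0$.

The function $\chi(G)=(G^2+\kappa^2)/(1+G)^2$ tends to $1$ as $G\to\infty$, and $\chi(g)<v_i\le1$ for all $i\in N$. Choose $\sigma<1$ with $\sigma v_i>\chi(g)$ for all $i\in N$. By continuity there are $G_i\ge g$ with $\chi(G_i)=\sigma v_i$. Put

$$\zeta_i=G_i-\mathbf i\kappa,\qquad H_i=1+G_i,\qquad L=1+\kappa^2.$$

Then

$$|\zeta_i|^2=\sigma v_iH_i^2,\qquad H_i^2(1-\sigma v_i)=2H_i-L,\qquad H_i\ge L. \tag{14}$$

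Since $\operatorname{Re}w_i\ge0$, the sum in the lemma is at most

$$\sum_{i\ge1}f_i^2\frac{\operatorname{Re}(\zeta_iw_i)}{v_i}=\sum_{i\in N}\sum_{j\sim i}b_{ij}f_i^2\operatorname{Re}\Big[\zeta_i\Big(\frac{V_j}{V_i}-1\Big)\Big].$$

It suffices to show that each line $(i,j)$ contributes at most $b_{ij}(f_i-f_j)^2$. This is the inequality $\operatorname{Re}T\le S$, where

$$T=f_i^2\zeta_i\frac{V_j}{V_i}+f_j^2\Big(\zeta_j\frac{V_i}{V_j}\Big)^*,\qquad S=H_if_i^2+H_jf_j^2-2f_if_j\ge0.$$

By continuity, we need only prove it for $f_i,f_j>0$. By (14),

$$|T|^2=\sigma v_jH_i^2f_i^4+\sigma v_iH_j^2f_j^4+2(G_iG_j-\kappa^2)f_i^2f_j^2 .$$

Put $t=H_if_i/(H_jf_j)$. Using (14) and $H_iH_j-G_iG_j=H_i+H_j-1$, we obtain

$$\begin{aligned}\frac{S^2-|T|^2}{f_i^2f_j^2}&=(2H_j-L)t^2+(2H_i-L)t^{-2}-4H_jt-4H_it^{-1}+2(H_i+H_j+L)\\&=2H_j(t-1)^2+2H_i(1-t^{-1})^2-L(t-t^{-1})^2 .\end{aligned}$$

This is nonnegative, because $H_i,H_j\ge L$ and $t-t^{-1}=(t-1)+(1-t^{-1})$. $\square$

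**Lemma 4:** *Let $W\in\mathcal K$ have $\operatorname{viol}(W)\le\delta\le1$, and put*

$$\varepsilon_\delta:=\frac{4n\sqrt\delta}{1-\rho}\Big(1+\sum_{(i,j)\in E}x_{ij}\Big).$$

*Then $V_i:=W_{0i}$ is $\varepsilon_\delta$-feasible, and $W_{ii}-|V_i|^2\le\varepsilon_\delta$ for all $i$.*

*Proof:* Choose coordinates so that $X_0=(1,0)$ and $X_i=(V_i,\xi_i)$, with $\xi_i\in\mathbb C^n$ and $\xi_0=0$. Let $e_i=w_i-V_i^*J_i(V)$ and $e=\sum_{i\ge1}|e_i|$. The first constraint in (5) gives $|\xi_i^HJ_i(\xi)-e_i|\le\delta$. Using (2), we get

$$D(\xi)\le e+n\delta,\qquad d_i:=\|\xi_i\|\,\|J_i(\xi)\|\ge|e_i|-\delta. \tag{15}$$

For each coordinate $k$, let $c_i$ be the $k$th coordinate of $X_i$ in (6), and sum over $k$. The total violation is at most $\delta\operatorname{tr}W\le2n\delta$.

On the right side, the first coordinate contributes $\rho D(\xi)$, and the others together contribute $\rho D(\xi)$. On the left side, a bus with $w_i\ne0$ contributes $T_i/|w_i|$, where

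$$T_i=|e_i|^2+d_i^2+|V_i|^2\|J_i(\xi)\|^2+\|\xi_i\|^2|J_i(V)|^2 .$$

Apply the arithmetic-geometric mean inequality to the first two terms and to the last two. This gives

$$T_i\ge2d_i\big(|e_i|+|V_i^*J_i(V)|\big)\ge2d_i|w_i| .$$

Hence $\sum_{w_i\ne0}d_i\le\rho D(\xi)+n\delta$. At a bus with $w_i=0$ we have $|e_i|\le\|X_i\|\|J_i(X)\|\le\sqrt\delta$.

Combining these bounds with (15) gives $e\le\rho e+3n\sqrt\delta$. So both $e$ and $D(\xi)$ are at most $4n\sqrt\delta/(1-\rho)$. The Cauchy–Schwarz inequality along a path from $0$ to $i$ gives

$$W_{ii}-|V_i|^2=\|\xi_i\|^2\le D(\xi)\sum_{(j,k)\in E}x_{jk}.$$

Both claims follow, since $\underline v_i-\delta\le W_{ii}\le1$. $\square$

### C. Many loops

*Proof of Theorems 1(2) and 3:* We reduce from exact cover by 3-sets in which every element lies in exactly three sets. This problem is NP-complete [19]. Each set is represented by a *switch*, a bus joined to the substation with weight $1$ and having bound $\gamma$.

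*Sensors.* A *sensor* is an unloaded bus that watches one or three switches. It is joined to an *anchor* with weight $\tau(1-t)$, and to the watched switches with equal weights that sum to $\tau t$. The anchor is either the substation, with $A=1$, or the last bus of a private copy of a feeder from Lemma 2, with end voltage $A$.

Suppose the anchor has voltage $A$ and the watched voltages have mean $u$. Then the sensor has squared voltage

$$\psi_A(u):=|(1-t)A+tu|^2 .$$

Each type of sensor has its own rational $t$, small enough that $\psi_A>\gamma$ on the unit disk.

*Switches for Theorem 1(2).* Give each switch the load $w_{\rm sw}$, with the states $u_\pm$ of Lemma 1. Lemma 2, with $\theta$ slightly above $\pi/2$, gives an end voltage $A_-$ such that

$$\operatorname{Re}(u_+-u_-)>0>\operatorname{Re}\big(A_-^*(u_+-u_-)\big). \tag{16}$$

*Switches for Theorem 3.* Let $q=0$, so that $w=(\eta+\mathbf i)p$. By (7), the equation $u^*(1-u)=w$ has the roots

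$$\tfrac12\pm\sqrt{\tfrac14-\eta p-p^2}-\mathbf ip .$$

Call the root with the plus sign $u(p)$. On a small interval $0\le p\le p'$ we have $|u(p)|^2>\gamma$, while the other root has squared magnitude below $\gamma/2$.

The points $u(p)$ lie on the circle $|u|^2=2\operatorname{Re}(o^*u)$ with center $o=(1+\mathbf i\eta)/2$. As $p$ grows from $0$, the angle $\arg(u(p)-o)$ decreases from $\alpha-\pi/2$. On this circle

$$\psi_A(u)=(1-t)^2|A|^2+2t\operatorname{Re}(\nu^*u),\qquad \nu:=(1-t)A+to .$$

So $\psi_A$ is smallest where $u-o$ points along $-\nu$, and it increases strictly with the angular distance from that point.

The hypothesis on $\gamma$ lets us apply Lemma 2 with $\theta$ slightly above $3\pi/2-\alpha$. For small $t$, the minimizer is then $u(p_0)$, with $p_0>0$ as small as we wish. Reflect $u(0)=1$ in the diameter through this minimizer. The image is

$$o+(\nu/\nu^*)(1-o)^*=u(\overline p)$$

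for a rational $\overline p\in(p_0,p')$.

Allow $0\le p\le\overline p$, and put $u_+=1$ and $u_-=u(\overline p)$. On the allowed arc, $\psi_A$ attains its maximum exactly at $u_+$ and $u_-$. Give each switch its own sensor of this type, called its *guard*, with bound $\psi_A(1)-\delta>\gamma$ for a small rational $\delta>0$. As $\delta\to0$, the part of the arc where $\psi_A\ge\psi_A(1)-2\delta$ shrinks to $\{u_+,u_-\}$.

Finally, Lemma 2 with $\theta=\pi<3\pi/2-\alpha$ gives an end voltage $A_-$ that satisfies (16).

*Elements.* In both reductions, each element gets two sensors that watch its three switches. Their anchors have $A=1$ and $A=A_-$.

If $k$ of the three switches are in state $u_+$ and the others in state $u_-$, the mean is $u_-+k(u_+-u_-)/3$. By (16), for small $t$ the value of $\psi_1$ increases strictly in $k\in\{0,1,2,3\}$, and that of $\psi_{A_-}$ decreases strictly.

Place the first sensor's bound strictly between its values at $k=0$ and $k=1$. Place the second's strictly between its values at $k=1$ and $k=2$. Then $k=1$ meets both bounds strictly, and every other $k$ violates one of them by a fixed margin.

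We now choose $\delta$ small if there are guards, then $\tau$ small, and set $\varepsilon=\tau^2$. Each bus other than the substation is adjacent to at most seven sensors. The estimates below, and hence these choices, are therefore independent of the instance.

*An $\varepsilon$-feasible point gives an exact cover.* Each sensor voltage is within $O(\tau)$ of the weighted mean of its neighbors. Sensor lines change the equation at any other bus by $O(\tau)$. By (8), every anchor is then within $O(\tau)$ of its nominal voltage.

For fixed loads, Lemma 1 puts every switch within $O(\tau)$ of $u_+$ or $u_-$. For adjustable loads, (7) and the bound $\gamma$ put it within $O(\tau)$ of the allowed arc. Its guard then forces it as close to $u_+$ or $u_-$ as we wish.

By the fixed margins, every element has $k=1$. The switches near $u_+$ form an exact cover.

*An exact cover gives a feasible point.* Assign $u_+$ to the chosen sets and $u_-$ to the others, with the corresponding loads. Without the sensors, the network splits into switches and feeders that meet only at the substation.

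For each of these blocks, the map $F_i(V)=J_i(V)-w_i/V_i^*$ vanishes at the assigned state and has an invertible real Jacobian there. For feeders this follows from (8). For switches it follows from (7), since $\operatorname{Re}u_\pm\ne\frac12$. So each block has a Lipschitz local inverse $F^{-1}$.

Set each sensor voltage to the weighted mean of its neighbors, which solves its equation. The remaining equations take the form $F(V)=\tau G(V)$. Here $G$ is affine, and each of its entries is $O(1)$ when all $|V_i|\le2$.

For small $\tau$, the map $V\mapsto F^{-1}(\tau G(V))$ is continuous on the product, over the blocks, of the closed unit balls around the assigned states. Its image is within $O(\tau)$ of the centers. Brouwer's theorem gives a fixed point, which is an exact solution of (1). All voltage bounds hold at the assigned states with a fixed positive margin, so they hold at this solution. $\square$
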